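# SEQUENTIAL CONSISTENCY WITHOUT BOUNDEDNESS FOR POLYNOMIAL BREGMAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Byrne and Censor proved that two sequences whose Bregman distance tends to zero approach each other in norm, provided that the sequence of base points is bounded. We ask whether this proviso is redundant when the Bregman function is a polynomial. Equivalently, is every strictly convex polynomial on $\mathbb R^n$ uniformly convex? For polynomials of (necessarily even) degree $d$, we show that the answer is affirmative if $n\le2$, if $d\le4$, or if $(n,d)=(3,6)$. It is negative if $n\ge3$ and $d\ge8$, or if $n\ge6$ and $d=6$. Only sextics in four and five variables remain undecided. The counterexamples yield proximity functions whose infimum is zero although the constraint sets are two distinct parallel hyperplanes.

*Key words and phrases.* Bregman function, convex polynomial, modulus of total convexity, sequential consistency, uniform convexity.

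## 1. Introduction

The Bregman distance of a differentiable convex function $f:\mathbb R^n\to\mathbb R$ is
$$D_f(p',p):=f(p')-f(p)-\langle\nabla f(p),p'-p\rangle .$$
Its modulus of total convexity, at a point $p$ and on a set $E$, is given by
$$\nu_f(p,t):=\inf\{D_f(p',p)\mid\|p'-p\|=t\},\qquad \nu_f(E,t):=\inf_{p\in E}\nu_f(p,t).$$
Butnariu, Byrne and Censor [3] used this modulus to remove redundant axioms from the definition of a Bregman function. Their argument rests on the following property.

**Definition 1.1** The function $f$ is *sequentially consistent* if
$$\lim_{k\to\infty}D_f(\tilde p^k,p^k)=0\quad\text{implies}\quad\lim_{k\to\infty}\|\tilde p^k-p^k\|=0\tag{1.1}$$
whenever the sequence $\{p^k\}$ is bounded.

By [3, Theorem 2.3], every differentiable strictly convex function on $\mathbb R^n$ has this property; see also Solodov and Svaiter [10, Theorem 2.4]. We study the property obtained by deleting the boundedness assumption.

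**Definition 1.2** The function $f$ is *globally consistent* if (1.1) holds for all pairs of sequences.

In general the two notions differ, because a strictly convex function such as $e^{-x}$ may flatten at infinity. A polynomial cannot flatten along a fixed line, so it is natural to ask whether they coincide for polynomials. As shown in Section 2, the polynomial Bregman functions on $\mathbb R^n$ are exactly the strictly convex polynomials, and for them global consistency is the same as uniform convexity on the whole space. Our main result is the following.

**Theorem 1.3** *Let $n\ge1$ and let $d\ge2$ be even.*

*(i) Suppose that $n\le2$, or $d\le4$, or $(n,d)=(3,6)$. Then every strictly convex polynomial $f$ of degree $d$ on $\mathbb R^n$ is globally consistent, and there is $c=c(f)>0$ such that*
$$D_f(p',p)\ge c\min\{\|p'-p\|^2,\|p'-p\|^d\}\quad\text{for all }p,p'\in\mathbb R^n.\tag{1.2}$$

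*(ii) Suppose that $n\ge3$ and $d\ge8$, or that $n\ge6$ and $d=6$. Then some strictly convex polynomial of degree $d$ on $\mathbb R^n$ is not globally consistent.*

Thus boundedness is redundant in all degrees if and only if $n\le2$, and in all dimensions if and only if $d\le4$. An explicit counterexample is
$$(x-yz)^4+4yz(x-yz)^3+12(y^2+z^2)^2(x-yz)^2+10^{10}(y^8+z^8).\tag{1.3}$$
It has the least possible number of variables, and the least possible degree for that number. Its modulus also decays at the fastest rate possible in degree eight (Proposition 2.3).

The connection between sequential consistency and uniform convexity on bounded sets was established by Butnariu, Iusem and Zălinescu [4]. Relative versions of uniform convexity were studied by Reem, Reich and De Pierro [7].

Several global lower bounds are known for convex polynomials. The error bounds of Yang [11] and Li [6] apply to $D_f(\cdot,p)$, with constants depending on $p$. Ahmadi, Chaudhry and Zhang [1, Lemma 5] bound $D_f(\cdot,p)$ from below by a multiple of the Hessian form at $p$. Building on this, Slot, Steurer and Wiedmer [9, Theorem 1.3] showed that a convex polynomial has a strongly convex quadratic minorant once its directions of linearity are removed. None of these bounds gives a positive constant independent of the base point, which is the issue in (1.2). A uniform bound for positive definite convex quartic forms is given by Dragomir and Nesterov [5, Proposition 3.3]. The difficulty in our question comes from polynomials whose leading form is not positive definite. We know of no earlier treatment of it.

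Section 2 contains preliminary results and settles $d\le4$. Sections 3 and 4 treat two variables and sextics in three variables, respectively. Section 5 constructs the counterexamples, and Section 6 applies the results to proximity functions.

Two pairs, $(n,d)=(4,6)$ and $(5,6)$, are not covered by Theorem 1.3. We have not been able to decide them.

## 2. Polynomial Bregman functions

**2.1** Throughout, $c$ and $C$ denote positive constants which depend only on the polynomial under consideration and may change from line to line. We write $\partial_u$ for differentiation in the direction $u$. For a convex polynomial $f$ of degree $d\ge2$, put
$$N_f(p,u):=\sum_{j=2}^d|\partial_u^jf(p)|.$$
Clearly,
$$N_f(p,tu)\ge\min\{t^2,|t|^d\}\,N_f(p,u).\tag{2.1}$$
A polynomial which is affine on a segment is affine on the line containing it. Hence $f$ is strictly convex if and only if $N_f(p,u)>0$ for all $p$ and all $u\ne0$. In particular, coercive convex polynomials are strictly convex. The first part of the next lemma is a standard comparison (cf. Bruna, Nagel and Wainger [2]).

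**Lemma 2.1** *Let $f$ be a strictly convex polynomial of degree $d$.*

*(i) Each of $D_f(p+u,p)$ and $D_f(p,p+u)$ lies between $cN_f(p,u)$ and $CN_f(p,u)$.*

*(ii) The following are equivalent: global consistency of $f$; the inequality $\nu_f(\mathbb R^n,1)>0$; the estimate (1.2); uniform convexity of $f$ on $\mathbb R^n$.*

**Proof.** (i) With $\varphi(t):=f(p+tu)$, the two distances equal $\int_0^1(1-t)|\varphi''(t)|\,dt$ and $\int_0^1t|\varphi''(t)|\,dt$. These integrals and $N_f(p,u)$ are norms of $\varphi''$ in the finite-dimensional space of polynomials of degree at most $d-2$.

(ii) Global consistency implies $\nu_f(\mathbb R^n,1)>0$. This gives (1.2), by (i) and (2.1), and (1.2) implies global consistency. Uniform convexity means that, for each $t>0$, the quantity
$$f(p+u)+f(p-u)-2f(p)=D_f(p+u,p)+D_f(p-u,p)$$
has a positive infimum over $p\in\mathbb R^n$ and $\|u\|=t$. By (i), this quantity is also comparable to $N_f(p,u)$. ∎

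By (i) and (2.1), $D_f(p,\cdot)$ has bounded level sets for each $p$. Therefore a polynomial is a Bregman function on $\mathbb R^n$, in the sense of [3, Definition 1.2], exactly when it is strictly convex.

**2.2** We next describe $f$ at infinity. The description is a counterpart of Schulz's local normal form for convex functions of finite type [8].

**Lemma 2.2** *Let $f$ be a strictly convex polynomial of degree $d$. There are linear coordinates and even integers $2\le d_1\le\dots\le d_n=d$ with the following properties.*

*(i) Every monomial $x^\alpha$ of $f$ has weight $\sum_i\alpha_i/d_i\le1$. The sum $g$ of the terms of weight one is strictly convex, and is positive away from the origin.*

*(ii) If $d_1=2$, then an affine change of variables brings $f$ to the form $x_1^2+f_0(x_2,\dots,x_n)$.*

**Proof.** (i) For $k\ge1$, let $V_k:=\{u\mid\deg_tf(tu)\le k\}$. This is a subspace, because $f$ has an affine minorant and $2f(t(u+v))\le f(2tu)+f(2tv)$. Also $V_1=\{0\}$. Choose a basis $\{e_i\}$ adapted to the chain $V_1\subseteq V_2\subseteq\cdots$, and let $d_i:=\deg_tf(te_i)$. These degrees are even by convexity. Put
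$$A_h:=\operatorname{diag}(h^{1/d_1},\dots,h^{1/d_n}),\qquad f_h(x):=h^{-1}f(A_hx).$$
The affine minorant and the inequality $nf(x)\le\sum_if(nx_ie_i)$ show that $f_h(x)$ stays bounded as $h\to\infty$, for each $x$. Hence no weight exceeds one, and $f_h\to g$ coefficientwise. Thus $g$ is convex, $g(A_hx)=hg(x)$, and $g\ge0$, since $g$ has no constant or linear terms.

Suppose that $g(x)=0$ with $x\ne0$, and let $k:=\min\{d_i\mid x_i\ne0\}$. Then $g$ vanishes on $[0,x]$, hence on $\mathbb Rx$, hence at $h^{-1/k}A_hx$ for all $h>0$. As $h\to\infty$, these points tend to a vector $v\in V_k\setminus V_{k-1}$ which involves only coordinates with $d_i=k$. But $g(v)$ is the coefficient of $t^k$ in $f(tv)$, which is not zero. So $g$ is positive away from the origin. It is therefore coercive and strictly convex.

(ii) By (i), $f=ax_1^2+x_1b+f_1$, where $a>0$ is a constant and $b,f_1$ do not depend on $x_1$. Since $x_1\nabla^2b+\nabla^2f_1$ is positive semidefinite for all real $x_1$, the polynomial $b$ is affine. Now complete the square. ∎

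We call $g$ the *principal part* of $f$ and retain the notation $A_h$, $f_h$. Note that
$$\partial_u^jf(p)=h\,\partial^j_{A_h^{-1}u}f_h(A_h^{-1}p).\tag{2.2}$$
Global consistency is unaffected by affine changes of variables and by adding the square of a new variable. In proving Theorem 1.3(i) we may therefore assume that $d_1\ge4$.

**2.3** The modulus of a strictly convex polynomial can decay only at a limited rate.

**Proposition 2.3** *If $f$ is a strictly convex polynomial of degree $d\ge4$, then*
$$\nu_f(p,1)\ge c\,(1+\|p\|)^{-d(d-4)/4}\quad\text{for all }p\in\mathbb R^n.$$

**Proof.** By Lemma 2.1(i) and (2.1), this estimate too is preserved by the two operations just mentioned, so assume that $d_1\ge4$. The polynomials $f_h$, $h\ge1$, together with $g$, form a compact set of strictly convex polynomials. Hence $N_{f_h}(p',v)\ge c$ whenever $h\ge1$ and $\|p'\|\le1=\|v\|$.

Take $h:=(1+\|p\|)^d$ and $\|u\|=1$. Then $\|A_h^{-1}p\|\le1$ and $h^{-1/4}\le\|A_h^{-1}u\|\le1$. By (2.1) and (2.2), $N_f(p,u)\ge ch^{1-d/4}$. ∎

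Since the quadratic case is obvious, this proves Theorem 1.3(i) for $d\le4$.

**2.4** If $f$ is not globally consistent, then there are points $p^k$ and unit vectors $u^k$ such that
$$N_f(p^k,u^k)\to0.\tag{2.3}$$
By strict convexity, $\|p^k\|\to\infty$. Write $u^k=(\xi^k,\eta^k)$, where $\eta^k$ collects the coordinates with $d_i=d$. Lemma 2.2 gives $\partial_{u^k}^df=d!\,g(0,\eta^k)$, so $\eta^k\to0$. In particular the $d_i$ are not all equal, which settles the case $n=1$.

We rescale $u^k$ so that $\|\xi^k\|=1$; this preserves (2.3). When working with such a sequence we omit the index $k$ and pass to subsequences freely.

## 3. Polynomials in two variables

**3.1** This section is devoted to the following result.

**Theorem 3.1** *Every strictly convex polynomial on $\mathbb R^2$ is globally consistent.*

A sequence satisfying (2.3) produces a line along which the principal part is very flat. Two lemmas restrict where this can happen.

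**3.2** The first lemma is a multiplicity bound.

**Lemma 3.2** *Let $q>1$ and $a$ be real numbers with $\kappa:=a-1+1/q\ne0$. Let $T$ be a strictly monotone real polynomial of degree $\ell$, and put*
$$w(y):=(a-y)y^{-q},\qquad G(y):=y^{q\ell}\,T(w(y)).$$
*Then $G-G(1)$ vanishes at $y=1$ to order at most $\ell+1$.*

**Proof.** Suppose that the order is at least $\ell+2$. We have
$$w'(y)=-y^{-q-1}\bigl(qa-(q-1)y\bigr),\qquad w'(1)=-q\kappa\ne0.$$
If $G(1)=0$, then $T$ has a root of multiplicity greater than $\ell$ at $w_0:=w(1)=a-1$, which is impossible. After dividing $T$ by $G(1)$, we may assume that $G(1)=1$.

*Case $\kappa<0$.* Use $v:=y^q$ as a local coordinate. Then $T(w)=v^{-\ell}+O((v-1)^{\ell+2})$ and $w-w_0=\phi(v)/v$, where $\phi(v):=a-v^{1/q}-(a-1)v$. Since $\deg T=\ell$, the residue of $T(w)(w-w_0)^{-\ell-2}$ at $w_0$ is zero. Changing the variable and integrating by parts, we obtain
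$$0=\operatorname*{Res}_{v=1}\frac{v^{-\ell}}{(w-w_0)^{\ell+2}}\frac{dw}{dv}=-\frac{\ell}{\ell+1}\operatorname*{Res}_{v=1}\phi(v)^{-\ell-1}.$$
By the binomial series, $\phi(1-s)=\kappa s+\sum_{j\ge2}\beta_js^j$ with all $\beta_j>0$. As $\kappa<0$, the function $\phi(1-s)^{-\ell-1}$ is the product of $(\kappa s)^{-\ell-1}$ and a power series all of whose coefficients are positive. Its residue is not zero, a contradiction.

*Case $\kappa>0$.* Now $a>0$. We use a contour familiar from the study of trinomial equations:
$$y(\psi):=r(\psi)e^{i\psi},\qquad r(\psi):=\frac{a\sin q\psi}{\sin(q-1)\psi},\qquad|\psi|\le\pi/q.$$
We have $r(\pm\pi/q)=0$ and, by continuity, $r(0)=aq/(q-1)>1$. Thus the contour bounds a Jordan domain $\Omega$ which contains $1$ and avoids $(-\infty,0]$. The function $G$ is a linear combination of the functions $(a-y)^jy^{q(\ell-j)}$, $0\le j\le\ell$. It is therefore holomorphic in $\Omega$ and continuous on its closure.

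The definition of $r$ makes $w(y(\psi))$ real for $|\psi|<\pi/q$. Consequently,
$$G(y(\psi))=e^{iq\ell\psi}\,\tau(\psi),$$
where $\tau$ is real, even and continuous, and $\tau(\psi)=r(\psi)^{q\ell}T(w(y(\psi)))$ for $|\psi|<\pi/q$. Since $w'$ has no nonreal zeros, $w(y(\psi))$ is strictly monotone on $(0,\pi/q)$. As $T$ is strictly monotone, $\tau$ has at most one zero in this interval.

On the contour, $G$ can be positive only at the points with $\psi=j\pi/(q\ell)$, $j=-\ell,\dots,\ell$. The first and last of these coincide, so there are $2\ell$ points, which divide the contour into $2\ell$ arcs. If $G$ is positive at both ends of an arc, then $\tau$ vanishes inside it. This happens for at most two arcs. Counting ends of arcs, we find that $G$ is positive at no more than $(2\ell+2)/2=\ell+1$ points of the contour. In particular, $G\not\equiv1$.

Choose a real number $b>0$ close to $1$ which is not a value of $G$ on the contour. By Rouché's theorem, $G-b$ has at least $\ell+2$ zeros near $y=1$. On the other hand, the closed curve $G(y(\psi))$ meets the ray $[b,\infty)$ at most $\ell+1$ times, so its winding number about $b$ is at most $\ell+1$. This contradicts the argument principle. ∎

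**3.3** Let the coordinates $(x,y)$ be those of Lemma 2.2, with $m:=d_1<d_2=d$, and put $q:=d/m$.

**Lemma 3.3** *If $v\ne0$ and $\partial_v^jg(p^*)=0$ for $2\le j\le m$, then $p^*$ lies on the $x$-axis.*

**Proof.** Otherwise, by reflecting $y$ and applying some $A_h$, we may assume that the second coordinate of $p^*$ is $1$. Since $\partial_x^mg$ is a nonzero constant, the line $p^*+\mathbb Rv$ has an equation $x=a+by$. Put $\gamma(y):=g(a+by,y)$. The nonzero, nonnegative polynomial $\gamma''$ vanishes at $1$ to order at least $m-1$. This order is even, so it is at least $m$.

If $b=0$, then $\gamma''$ has at most $m$ monomials. By Descartes' rule of signs, its positive roots then have multiplicity at most $m-1$. Hence $b\ne0$, and a linear change of $x$ lets us assume that $b=-1$ and $v=(-1,1)$.

Put $G(y):=g_x(a-y,y)$. Euler's identity $qxg_x+yg_y=mq\,g$ yields
$$\bigl(qa-(q-1)y\bigr)G(y)=mq\,\gamma(y)-y\gamma'(y).\tag{3.1}$$
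By convexity, $\partial_v^2g(p^*)=0$ implies $\nabla^2g(p^*)v=0$. In particular, $G'(1)=0$.

We claim that $\kappa:=a-1+1/q\ne0$. If $\kappa=0$, then $v$ equals the vector $(qx,y)$ at $p^*$. Differentiation of Euler's identity then gives
$$0=\nabla^2g(p^*)v=\bigl((d-q)g_x(p^*),\,(d-1)g_y(p^*)\bigr).$$
This is impossible, because the origin is the only critical point of $g$.

The right side of (3.1) is an affine function plus $O((y-1)^{m+1})$, and the factor on the left does not vanish at $1$. So $G$ agrees to that order with a quotient of two affine functions. This quotient has zero derivative at $1$ and is therefore constant. Hence $G-G(1)$ vanishes at $1$ to order at least $m+1$.

But $G(y)=y^{q(m-1)}T((a-y)y^{-q})$ for $y>0$, where $T:=g_x(\cdot,1)$ is strictly increasing and has degree $m-1$. This contradicts Lemma 3.2. ∎

**3.4 Proof of Theorem 3.1.** Suppose that (2.3) holds, with $p=(x,y)$, $u=(1,\eta)$ and $\eta\to0$. Let $h:=x^m+y^d$. We may assume that $A_h^{-1}p\to p^*\ne0$ and $A_h^{-1}u/\|A_h^{-1}u\|\to v$. Since $\|A_h^{-1}u\|\ge h^{-1/m}$, formula (2.2) gives $\partial_v^jg(p^*)=0$ for $2\le j\le m$. By Lemma 3.3,
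$$|x|\to\infty,\qquad y^d=o(x^m).\tag{3.2}$$

In this region the terms of lower weight matter. Write
$$f=a_0(x)+a_1(x)y+B(x,y),\qquad B:=\sum_{l\ge2}a_l(x)y^l,\qquad\Phi:=\sum_{l\ge2}|a_l(x)y^l|.$$
Here $\deg a_0=m$ and $\deg a_l\le m-1$ for $l\ge1$. In fact $\deg a_l\le m-2$ for $l\ge2$, since the nonnegative polynomial $f_{yy}$ cannot have odd degree in $x$. By (3.2), $\Phi=o(x^m)$ and $f_{xx}\ge cx^{m-2}$. Also $|x^ia_l^{(i)}(x)|\le C|a_l(x)|$ for large $|x|$, so that
$$|x^iy^j\partial_x^i\partial_y^jB|\le C\Phi.\tag{3.3}$$

The Cauchy–Schwarz inequality for the Hessian gives $|f_{xx}+\eta f_{xy}|^2\le f_{xx}\,\partial_u^2f$, whence $|\eta f_{xy}|\ge cx^{m-2}$. It follows that $\eta\ne0$. It also follows that $|y|\to\infty$, since $f_{xy}=O(x^{m-2})$ for bounded $y$. As $f_{xy}=a_1'+B_{xy}$ and $a_1'=O(x^{m-2})$, we deduce from (3.3) that
$$\theta x^m\le C\Phi,\qquad\text{where }\theta:=\Bigl|\frac{y}{\eta x}\Bigr|.\tag{3.4}$$
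In particular, $\theta\to0$.

Next we show that
$$\Phi\le C\sum_{j=2}^m|y^j\partial_y^jB|.\tag{3.5}$$
The polynomials $B(x,\cdot)$, $x\in\mathbb R$, span a space of dimension $r\le m-1$. Choose a basis of it consisting of monic polynomials $b_i$ of distinct degrees $l_i\ge2$, and write $B(x,\cdot)=\sum_i\alpha_ib_i$. Then $\Phi\le C\sum_i|\alpha_iy^{l_i}|$, and
$$y^j\partial_y^jB=\sum_{i=1}^r\bigl(l_i(l_i-1)\cdots(l_i-j+1)+o(1)\bigr)\alpha_iy^{l_i},\qquad2\le j\le r+1.$$
The determinant of the limiting matrix is $\prod_il_i(l_i-1)$ times a Vandermonde determinant, so it is not zero. This proves (3.5).

Finally, let $U:=(y/\eta)u$. Its first component has absolute value $\theta|x|\ge|y|\ge1$, and its second component is $y$. For $2\le j\le m$ we have $\partial_U^j(a_0+a_1y)=O(\theta^2x^m)$. Hence, by (3.3) and (3.4),
$$\partial_U^jf(p)=y^j\partial_y^jB+O(\theta\Phi).$$
Using (3.5), and then (3.4) again, we get
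$$0<\Phi\le C\sum_{j=2}^m|\partial_U^jf(p)|\le C\theta^mx^mN_f(p,u)\le C\theta^{m-1}\Phi\,N_f(p,u).$$
The last expression is $o(\Phi)$, a contradiction. ∎

## 4. Sextics in three variables

**4.1** One case of Theorem 1.3(i) remains.

**Theorem 4.1** *Every strictly convex polynomial of degree six on $\mathbb R^3$ is globally consistent.*

**Proof.** Suppose not. By Section 2 and Theorem 3.1, we may assume that the variables split into two nonempty groups, $x$ and $Y$, with $d_i=4$ and $d_i=6$, respectively. A monomial of degree $i$ in $x$ and $l$ in $Y$ satisfies $3i+2l\le12$. The pair $(i,l)=(2,3)$ does not occur, because the polynomial $\partial_\xi^2f(0,Y)$, of degree at most three, is nonnegative for each $x$-direction $\xi$. Therefore
$$f=P(x,Y)+\langle x,r(Y)\rangle+s(Y),$$
where $\deg P\le4$, the components of $r$ are quartic forms, and $\deg s=6$. The principal part is a sum $P_4(x)+s_6(Y)$ of two positive definite convex forms.

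Take $p=(x,Y)$ and $u=(\xi,\eta)$ as in 2.4. We have $\eta\ne0$, since otherwise $\partial_u^4f=24P_4(\xi)\ge c$. Write $\eta=e/\lambda$, with $\|e\|=1$ and $\lambda\to\infty$.

*Step 1: two estimates.* On each line of direction $(\xi,0)$, the function $\partial_u^2f$ is a nonnegative polynomial of degree at most two, whose quadratic coefficient is bounded. Hence $|\partial_\xi\partial_u^2f|^2\le C\partial_u^2f$ everywhere. By (2.3), the polynomial $t\mapsto\partial_\xi\partial_u^2f(p+tu)$ thus tends to zero uniformly on $[-1,1]$. So does its derivative at $t=0$, which equals
$$24P_4(\xi)+o(1)+\lambda^{-3}\langle\xi,\partial_e^3r(Y)\rangle.$$
Consequently,
$$\lambda^3\le C\|\partial_e^3r(Y)\|\le C\|Y\|.\tag{4.1}$$

Next, $\partial_u^6f=O(\lambda^{-6})$. Evaluating the nonnegative quartic $t\mapsto\partial_u^2f(p+tu)$ at $t=\pm\lambda^3$, we find that $\partial_u^5f(p)=O(\lambda^{-3})$. Since $\partial_u^5f(p)=\lambda^{-5}\partial_e^5s_6(Y)+O(\lambda^{-4})$, this gives
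$$|\partial_e^5s_6(Y)|\le C\lambda^2.\tag{4.2}$$
If $Y$ is a single variable, (4.2) says that $|Y|\le C\lambda^2$, contrary to (4.1). So $Y\in\mathbb R^2$ and $x\in\mathbb R$, and we may take $\xi=1$.

*Step 2: the form of $s_6$ and $r$.* Let $R:=\|Y\|\ge c\lambda^3$. At $p$ we have $f_{xx}\ge cx^2-CR^2$ and $\partial_ef_x=O(x^2+R^3)$. By convexity,
$$|f_{xx}+\lambda^{-1}\partial_ef_x|\le\tfrac12(f_{xx}+\partial_u^2f).$$
It follows that $x^2=o(R^3)$.

With $h:=R^6$, we may thus assume that $A_h^{-1}p\to(0,Y^*)$ and $\lambda RA_h^{-1}u\to(0,e^*)$, where $Y^*$ and $e^*$ are unit vectors. For $j=2,3,4$, formula (2.2) gives
$$\partial_{e^*}^js_6(Y^*)=\lim R^{j-6}\lambda^j\partial_u^jf(p)=0.$$
By (4.2), the fifth derivative vanishes as well. The vectors $e^*,Y^*$ are independent, because $\partial_{Y^*}^2s_6(Y^*)>0$. In the coordinates $Y=ye^*+zY^*$ we obtain $s_6=\alpha y^6+\gamma yz^5+\beta z^6$ with $\alpha,\beta>0$. Convexity at $(0,1)$ forces $\gamma=0$.

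The polynomial $f_{yy}$ is nonnegative, of degree at most two in $x$, and its coefficient of $x^2$ is constant. The terms of degree four in its discriminant give $r_{yy}^2\le Cy^4$ on $\mathbb R^2$. Likewise $r_{zz}^2\le Cz^4$. Hence $r=\alpha'y^4+\beta'z^4$.

*Step 3: conclusion.* In the new coordinates, $e=(e_1,e_2)\to(1,0)$ and $z/R\to1$. At $p$ we now have $cR^4\le f_{zz}\le CR^4$, while $f_{xz}$ and $f_{yz}$ are $O(R^3)$. The inequality
$$|\lambda f_{xz}+e_1f_{yz}+e_2f_{zz}|\le\lambda(f_{zz}\,\partial_u^2f)^{1/2}$$
shows that $e_2=O(\lambda/R)=O(R^{-2/3})$. Hence $e_2^3z\to0$. Now (4.2) reads $|\alpha e_1^5y+\beta e_2^5z|\le C\lambda^2$, so $y=O(\lambda^2)$. Then
$$\partial_e^3r(Y)=24(\alpha'e_1^3y+\beta'e_2^3z)=O(\lambda^2),$$
which contradicts (4.1). ∎

## 5. When boundedness is needed

**5.1** We begin with the polynomial (1.3). It is very flat along the lines $z=\text{const}$ of the surface $x=yz$, and these lines turn toward the $x$-direction as $z\to\infty$.

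**Proposition 5.1** *The polynomial $f$ in (1.3) is strictly convex and, for all $k\ge1$,*
$$D_f\bigl((1,1/k,k),(0,0,k)\bigr)=10^{10}k^{-8}.\tag{5.1}$$

**Proof.** Put $w:=yz$, $s:=x-w$ and $K:=10^{10}$. Along the line $(kt,t,k)$ we have $s=0$ and $f=K(t^8+k^8)$, which gives (5.1).

Since $f(t^2x,ty,tz)=t^8f(x,y,z)$, it suffices, by continuity, to check that the Hessian is positive semidefinite where $y^2+z^2=1$. Let primes denote differentiation in a direction $(\xi,\eta,\zeta)$, and put
$$\omega:=y\eta+z\zeta,\qquad J:=\eta^2+\zeta^2,\qquad E:=y^6\eta^2+z^6\zeta^2.$$
Then $|w|\le\frac12$, $w'^2\le J$ and $w''=-s''=2\eta\zeta$. The second derivative of $(y^2+z^2)^2$ is at least $4J$. The two terms of $f''$ containing $s^3$ cancel, and we obtain
$$f''\ge(12s^2+24sw+24)s'^2+24s^2w's'+192\,\omega ss'+(48J-12ww'')s^2-48s\eta\zeta+56KE.$$
Here $12s^2+24sw+24\ge4s^2+4(1+s^2)$ and $48J-12ww''\ge42J$. Let $L:=4608$. We use the three inequalities
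$$4s^2s'^2+24s^2w's'\ge-36s^2J,$$
$$4(1+s^2)s'^2+192\,\omega ss'\ge-\frac{s^2}{1+s^2}\,L(y^2\eta^2+z^2\zeta^2)\ge-s^2J-L^3E,$$
$$48|s\eta\zeta|\le s^2J+LE.$$
The first two follow by completing squares, together with $t\le1+t^3$ for $t=Ly^2$ and $t=Lz^2$. For the third, assume by symmetry that $z^2\ge\frac12$. Then $48|s\eta\zeta|\le s^2\eta^2+576\zeta^2$ and $\zeta^2\le8E$. Altogether,
$$f''\ge4s^2J+(56K-L^3-L)E\ge0.$$

Finally,
$$f=s^2\bigl((s+2w)^2+12(y^2+z^2)^2-4w^2\bigr)+K(y^8+z^8)$$
is positive away from the origin. Hence $f$ is coercive and strictly convex. ∎

The two points in (5.1) are at distance greater than one, so $f$ is not globally consistent. Moreover, $\nu_f((0,0,k),1)\le Kk^{-8}$, so the exponent in Proposition 2.3 is sharp for $d=8$.

**5.2** To reach degree six, we let additional variables carry the powers of the slope of the flat line. Write points of $\mathbb R^6$ as $(x,y,Z,w)$, with $Z=(z_1,z_2,z_3)$. Put
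$$S:=(z_2,z_1^2,z_2^2),\qquad\sigma:=\|Z\|^2-w,\qquad\tau:=1+\|Z\|^2+w^2,$$
and define two sextics by
$$H:=x^4+x^2y^2-4z_2xy^3+3z_1^2y^4+\|xZ-yS\|^2+(z_3-z_1z_2)^2y^2,$$
$$G:=y^2+2y^6+y^4\sigma+y^2\sigma^2+4\tau^3.$$

**Theorem 5.2** *For all sufficiently large $K$, the sextic $H+KG$ is strictly convex and is not globally consistent.*

The proof compares both Hessians with one quadratic form. Let primes denote differentiation in a direction $(\xi,\eta,\zeta,\omega)$, where $\zeta\in\mathbb R^3$, and put
$$\rho:=(1+y^2+\|Z\|^2)^{1/2},\qquad\mathcal E:=(1+y^4)\eta^2+\rho^4\|\zeta\|^2.$$

**5.3** We first bound the nonconvexity of $H$.

**Lemma 5.3** *There is a constant $C$ such that $H''\ge-C\mathcal E$ at all points and in all directions.*

**Proof.** By homogeneity in the direction and by continuity, we may take $\eta=1$. With $U:=(\xi,1,0,0)$, we have
$$H''=\partial_U^2H+2\partial_\zeta\partial_UH+\partial_\zeta^2H.$$
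Define $e:=(\xi Z-S,\ z_3-z_1z_2)\in\mathbb R^4$. Its components satisfy
$$\xi z_2-z_1^2=e_2,\qquad\xi z_1z_2-z_2^2=e_3-\xi e_4.\tag{5.2}$$
Direct differentiation gives
$$\partial_U^2H=12x^2\xi^2+8xy\xi-24z_2xy+(36z_1^2-24\xi z_2)y^2+2\bigl(x^2+y^2\xi^2+\|e\|^2\bigr).$$
Let $\alpha:=z_2/\xi$ if $|\xi|\ge1$, and $\alpha:=0$ otherwise. Put $v:=x\xi-\alpha y$. We claim that
$$\partial_U^2H\ge v^2+x^2+y^2\xi^2+\|e\|^2-C(1+y^4).\tag{5.3}$$

If $|\xi|\ge1$, then
$$\partial_U^2H=12v^2+8yv+2\bigl(x^2+y^2\xi^2+\|e\|^2\bigr)+\bigl[12(z_1^2-\alpha^2)+8\alpha-24e_2\bigr]y^2.$$
By (5.2),
$$z_1^2-\alpha^2\ge2\alpha(z_1-\alpha)=\frac{2(e_3-\xi e_4)}{\xi^2},\qquad\alpha=\frac{z_1^2+e_2}{\xi^2}\ge-|e_2|.$$
So the square bracket is at least $-C\|e\|$. Now (5.3) follows from $8|yv|\le v^2+16y^2$ and $Cy^2\|e\|\le\|e\|^2+C^2y^4$.

If $|\xi|<1$, then (5.2) gives $z_2^2\le z_1^2+4\|e\|$ and $z_1^2\le|z_2|+\|e\|$. Hence $z_2^2\le1+10\|e\|$, and
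$$24|z_2xy|+24|\xi z_2|y^2\le x^2+Cy^2(1+\|e\|).$$
Since $v=x\xi$ in this case, (5.3) follows in the same way.

We turn to the mixed derivative. The part of $\partial_UH$ which depends on $Z$ is
$$-4z_2y^2(y\xi+3x)+12z_1^2y^3+2x\xi\|Z\|^2-2(x+y\xi)\langle Z,S\rangle+2y\|S\|^2+2ye_4^2.$$
Differentiate it in the direction $\zeta$, and use the bounds
$$|x\xi|\le|v|+\rho|y|,\qquad\|S\|\le\rho|\xi|+\|e\|,$$
$$\|\partial_\zeta S\|+|\partial_\zeta e_4|\le C\rho\|\zeta\|,\qquad|\partial_\zeta\langle Z,S\rangle|\le C\rho^2\|\zeta\|.$$
The result is
$$|\partial_\zeta\partial_UH|\le C\rho^2\|\zeta\|\bigl(|v|+|x|+|y\xi|+\|e\|+1+y^2\bigr).\tag{5.4}$$

Lastly, $H=x^4+x^2(y^2+\|Z\|^2)+xH_1+H_0$, where $H_1$ and $H_0$ are polynomials in $(y,Z)$ of degrees four and six. Therefore
$$\partial_\zeta^2H\ge(2x^2-C|x|\rho^2-C\rho^4)\|\zeta\|^2\ge-C\rho^4\|\zeta\|^2.\tag{5.5}$$
By the arithmetic–geometric mean inequality, twice the right side of (5.4) is at most $v^2+x^2+y^2\xi^2+\|e\|^2+C\mathcal E$. Together with (5.3) and (5.5), this proves the lemma. ∎

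**5.4** The polynomial $G$ supplies the missing convexity.

**Lemma 5.4** *We have $2G''\ge\mathcal E+\omega^2$ at all points and in all directions.*

**Proof.** Since $\sigma''=2\|\zeta\|^2$,
$$(y^4\sigma+y^2\sigma^2)''=(12y^2\sigma+2\sigma^2)\eta^2+8(y^3+y\sigma)\eta\sigma'+2y^2\sigma'^2+(2y^4+4y^2\sigma)\|\zeta\|^2.$$
We apply the inequalities
$$8y^3\eta\sigma'+2y^2\sigma'^2\ge-8y^4\eta^2,\qquad8|y\sigma\eta\sigma'|\le4y^2|\sigma|\eta^2+4|\sigma|\sigma'^2,$$
$$2\sigma^2-16y^2|\sigma|\ge-32y^4,\qquad2y^4+4y^2\sigma\ge y^4-4\sigma^2.$$
With $J:=\|\zeta\|^2+\omega^2$, we also have $|\sigma|\le\tau$ and $\sigma'^2\le4\tau J$. Hence
$$(y^4\sigma+y^2\sigma^2)''\ge-40y^4\eta^2+y^4\|\zeta\|^2-20\tau^2J.$$
As $(\tau^3)''\ge6\tau^2J$, we obtain
$$G''\ge(2+20y^4)\eta^2+y^4\|\zeta\|^2+4\tau^2J.$$
The lemma follows because $\rho^4\le2y^4+2\tau^2$. ∎

**5.5 Proof of Theorem 5.2.** Let $f:=H+KG$. By the two lemmas, $f''\ge\mathcal E+\omega^2$ when $K$ is large. So $f$ is convex, and it can be affine only on lines parallel to the $x$-axis. On such lines it has degree four. Hence $f$ is strictly convex.

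For $k\ge1$, let $Z_k:=(k^2,k^3,k^5)$ and $p_k(t):=(kt,t,Z_k,\|Z_k\|^2)$. On this line $S=kZ_k$, $z_3=z_1z_2$ and $\sigma=0$. Also
$$x^4-4z_2xy^3+3z_1^2y^4=(1-4+3)k^4t^4=0.$$
Therefore $f(p_k(t))=f(p_k(0))+k^2t^4+K(t^2+2t^6)$, and
$$D_f\bigl(p_k(1/k),p_k(0)\bigr)=(1+K)k^{-2}+2Kk^{-6}\to0.\tag{5.6}$$
The first coordinates of these two points are $1$ and $0$, so $f$ is not globally consistent. ∎

To obtain all cases of Theorem 1.3(ii), add $y^d$ to (1.3) when $d>8$, which adds only $k^{-d}$ to (5.1). Then add to either example the squares of any further variables. This completes the proof of Theorem 1.3.

## 6. An application

Let $f_1,\dots,f_I$ be strictly convex polynomials on $\mathbb R^n$, and let $C_1,\dots,C_I$ be nonempty closed convex sets. The proximity function considered in [3, Section 4] is
$$F(p):=\sum_{i=1}^I\min_{p'\in C_i}D_{f_i}(p',p).$$
The argument given there shows that if $F$ tends to zero along a *convergent* sequence, then the sets have a common point. A minimizing sequence need not be bounded, so one would like to draw the same conclusion from $\inf F=0$ alone. For general convex sets this fails even with the Euclidean distance, since disjoint sets may be asymptotic. For polyhedra that obstruction disappears, and the answer depends on the functions $f_i$.

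**Corollary 6.1** *(i) Suppose that the sets $C_i$ are polyhedra and that each pair $(n,\deg f_i)$ is as in Theorem 1.3(i). Then $\inf F=0$ if and only if $\bigcap_iC_i\ne\emptyset$.*

*(ii) For each pair $(n,d)$ in Theorem 1.3(ii), there are a strictly convex polynomial $f_1=f_2$ of degree $d$ and parallel hyperplanes $C_1,C_2\subset\mathbb R^n$, at distance one, for which $\inf F=0$.*

**Proof.** (i) If $\inf F=0$, then by global consistency the origin lies in the closure of the set
$$\{(p_1-p,\dots,p_I-p)\mid p\in\mathbb R^n,\ p_i\in C_i\}.$$
This set is a linear image of a polyhedron, so it is closed. Hence it contains the origin, that is, the $C_i$ have a common point. The converse is clear.

(ii) Take the polynomials of Section 5, with $C_1:=\{x=0\}$ and $C_2:=\{x=1\}$. In (5.1) and (5.6) the base point lies in $C_1$ and the other point lies in $C_2$. Hence $F$ tends to zero along the base points. ∎

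In case (ii) the function $F$ is positive everywhere. Its minimization problem therefore has no solution, although there are only two constraints and both are linear equations.
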